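# The price of irrevocable crashing in the time cost tradeoff problem: Linear and convex costs with a tightening deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Repeated cuts algorithms for the time cost tradeoff problem, TCTP, stay optimal by lengthening activities that they crashed earlier and recovering the money spent on them. We ask what is lost when that money cannot be recovered and the deadline keeps tightening. For linear or convex crashing costs, with fractional crashing permitted, the answer is exactly a factor of $e$. Every project has a crashing plan that never lengthens an activity and is within a factor of $e$ of the optimum at every integer reduction of the project duration, and no smaller constant holds for all projects. If cancelled crashing forfeits a fraction $\varphi$ of its cost, the exact factor is the root $\rho\ge 1$ of $\rho\ln\rho-\rho+1=\varphi$.

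The lower bounds come from a family of project networks on the Boolean cube, of exponential size, which contains a worst project for every time cost curve. The same family shows that the greedy cuts algorithm for a reduction of $k$ units has approximation ratio exactly $1+\frac12+\dots+\frac1k$. This answers a question of Luo, Jin and Ye (2024).

*Keywords:* Project management; Time–cost tradeoff; Minimum cut; Incremental optimization

## 1. Introduction

In the time cost tradeoff problem the activities of a project are shortened, or *crashed*, so as to meet a deadline at least cost. The least cost $C(k)$ of finishing $k$ time units early is a convex function of $k$, the *time cost curve*. Fulkerson (1961) and Kelley (1961) traced this curve with network flows. The PD-algorithm of Phillips and Dessouky (1977) traces it with one minimum cut per time unit. The curve can have exponentially many breakpoints (Skutella, 1998), but a single deadline problem is solved in polynomial time, also for convex costs (Ahuja, Hochbaum, & Orlin, 2003). Hochbaum (2016) studied the structure of the PD-algorithm and proposed a scaling version of it. That version was corrected in Hochbaum (2023) and is not used here.

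The PD-algorithm shortens the *cut-forward* arcs of each cut and lengthens the previously crashed *cut-backward* arcs. It credits the latter at their full cost. This is harmless in a computation with a known deadline. It matters when the deadline is tightened repeatedly and each revised schedule is backed by commitments, such as hired crews or leased equipment. A cut-backward arc is then a cancelled contract, and the refund may be partial or nil. We therefore ask how closely a manager can follow the time cost curve without the full refund, when it is not known where the tightening will stop.

The closest earlier work is that of Luo, Jin, and Ye (2024). They analyzed the *greedy* algorithm, which repeatedly buys the cheapest one unit reduction and never lengthens an activity. They proved that its cost after $k$ units is at most $H_kC(k)$, where $H_k=1+\frac12+\dots+\frac1k$, and asked whether $H_k$ can be replaced by a constant. To our knowledge this is the only earlier guarantee for crashing without refunds.

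We determine the best possible guarantee. Suppose that cancelled crashing forfeits a fraction $\varphi\in(0,1]$ of its cost, and let $\rho_\varphi\ge1$ be the root of

$$\rho\ln\rho-\rho+1=\varphi .\tag{1}$$

Thus $\rho_{0.1}\approx1.48$, $\rho_{0.5}\approx2.16$ and $\rho_1=e$. With fractional crashing permitted, every project with linear or convex costs has a plan that pays at most $\rho_\varphi C(k)$ for all integers $k$ simultaneously. No smaller constant is valid, even for linear costs. More precisely, for each curve $C$ the worst case over all projects with that curve is the value of an explicit linear program, and it is attained on a network whose graph does not depend on the values of $C$. A second network of the same family shows that the bound $H_k$ for the greedy algorithm is tight for every $k$.

The upper bound uses geometric doubling with a random offset, a standard tool of incremental optimization (Chrobak, Kenyon, Noga, & Young, 2008; Lin, Nagarajan, Rajaraman, & Williamson, 2010). Chrobak et al. proved that $e$ is the optimal randomized ratio for the abstract *online bidding* problem, and observed that randomization can be removed in a fractional problem. We use these ideas, and the last step of our lower bound adapts their duality argument to partial refunds. A constant of a kind similar to (1) occurs in the buyback problem (Ashwinkumar & Kleinberg, 2009).

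Lower bounds for bidding do not by themselves apply to TCTP, where the curve is convex and consecutive optimal solutions differ by a single cut. The main new step is the construction of project networks in which this structure is of no help. For greedy lower bounds in the related problems of covering by chains and antichains, see Cáceres, Grigorjew, Jiamjitrak, and Tomescu (2025).

### 1.1. Paper organization

Section 1.2 defines plans and their payments. Section 2 builds plans by mixing optimal solutions and proves the upper bound. Section 3 introduces the cube networks and shows that they are the worst case for every curve. Section 4 proves the matching lower bound. Section 5 gives the exact performance of the PD-algorithm and of the greedy algorithm.

### 1.2. Preliminaries and notations

A project is a directed acyclic graph with start node $s$ and finish node $t$, whose arcs are the activities. Activity $a$ has normal duration $d_a$ and minimum duration $\underline d_a$. It is *fixed* if the two are equal. Crashing it by a real amount $y_a\in[0,d_a-\underline d_a]$ costs $c_a(y_a)$, where $c_a$ is continuous, convex and strictly increasing, and $c_a(0)=0$. The project duration is the length of a longest $s,t$-path. It is $T^0$ for the normal durations and $T^{min}$ for the minimum durations. The *slack* of an $s,t$-path is $T^0$ minus its normal length.

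We describe a solution by its *spending vector* $x\ge0$, and write $|x|$ for the sum of its entries. Spending $x_a$ crashes activity $a$ by $y_a=\max\{y: c_a(y)\le x_a\}$, a concave nondecreasing function of $x_a$. Money beyond the cost of full crashing is wasted. The resulting reduction in the project duration is

$$r(x)=\min_P\Big\{\operatorname{slack}(P)+\sum_{a\in P}y_a\Big\},$$

where $P$ ranges over the $s,t$-paths. Hence $r$ is concave and nondecreasing, and $r(0)=0$.

Fix a positive integer $L\le T^0-T^{min}$. For $k=0,\dots,L$ let $C(k)=\min\{|x|:r(x)\ge k\}$, and let $X_k$ attain this minimum. The sequence $C$ is convex, with $0=C(0)<C(1)$. We call any sequence with these properties a *curve*.

**Definition 1.** A *plan* is a sequence of spending vectors $x^0=0,x^1,\dots,x^L$ with $r(x^k)\ge k$ for all $k$. Its *payment* through round $k$ is

$$\operatorname{Pay}_k(x)=|x^k|+\varphi\sum_{j=1}^k|(x^{j-1}-x^j)^+|=(1-\varphi)|x^k|+\varphi\sum_{j=1}^k|(x^j-x^{j-1})^+| .\tag{2}$$

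The *ratio* of the plan is $\max_{1\le k\le L}\operatorname{Pay}_k(x)/C(k)$. The *price* of the project is the infimum of the ratios of its plans.

The two forms in (2) agree because $|x^k|$ is the total increase minus the total decrease. We use (2) for any sequence of nonnegative vectors that starts at $0$. The following facts are immediate from the second form.

**Observation 1.**

(i) If $\Phi$ is a nonnegative matrix with column sums at most 1, then $\operatorname{Pay}_k(\Phi x)\le \operatorname{Pay}_k(x)$, since $(\Phi v)^+\le\Phi v^+$.

(ii) Skipping rounds does not raise the payment at the remaining rounds. Neither does the removal of wasted money.

(iii) For $\varphi=1$, replacing $x^k$ by the coordinatewise maximum of $x^0,\dots,x^k$ does not raise any payment.

By (iii), the case $\varphi=1$ is exactly the case of plans that never lengthen an activity. Finally, (1) and elementary calculus give

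$$Q-1+\varphi\ \ge\ \rho_\varphi\ln Q\quad(Q>0),\qquad\qquad Q-1+\varphi\ \le\ Q\ln Q\quad(Q\ge\rho_\varphi).\tag{3}$$

## 2. Plans that mix optimal solutions

### 2.1. The mixing program

For $\lambda\in\mathbb R_+^L$, let $C\lambda$ denote the vector with entries $C(\ell)\lambda_\ell$. The *mixing program* of a curve $C$ has variables $R$ and $\lambda^1,\dots,\lambda^L\in\mathbb R^L_+$, with $\lambda^0=0$. It minimizes $R$ subject to

$$\sum_{\ell>\sigma}(\ell-\sigma)\lambda^k_\ell\ \ge\ k-\sigma\qquad(0\le\sigma<k\le L),\tag{4}$$

$$\operatorname{Pay}_k(C\lambda)\ \le\ R\,C(k)\qquad(1\le k\le L).\tag{5}$$

Here $\sigma$ and $k$ are integers. With auxiliary variables for the positive parts, this is a linear program. Denote its optimal value by $R(C)$.

**Lemma 2.1.** *If $(R,\lambda)$ is feasible for the mixing program of a project's curve, then $x^k=\sum_\ell\lambda^k_\ell X_\ell$ is a plan of ratio at most $R$.*

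**Proof.** Fix $k$. If $0\le\lambda'\le\lambda^k$ and $|\lambda'|\le1$, then monotonicity and concavity give $r(x^k)\ge\sum_\ell\ell\lambda'_\ell$. When $|\lambda^k|\le1$, take $\lambda'=\lambda^k$ and apply (4) with $\sigma=0$.

Otherwise, let $\sigma$ be the largest index with $\sum_{\ell\ge\sigma}\lambda^k_\ell\ge1$. Let $\lambda'$ agree with $\lambda^k$ above $\sigma$, and have the remaining weight $1-\sum_{\ell>\sigma}\lambda_\ell^k$ at $\sigma$. Then

$$r(x^k)\ge\sigma+\sum_{\ell>\sigma}(\ell-\sigma)\lambda^k_\ell\ge k .$$

The last inequality is (4) if $\sigma<k$, and is trivial otherwise.

The payments are bounded by (5) and Observation 1(i), applied to the matrix with columns $X_\ell/C(\ell)$. □

### 2.2. The sliding window procedure

The procedure holds equal shares of $N$ optimal solutions, chosen for geometrically growing budgets. When the cheapest of them no longer meets the deadline, its share is moved to the next budget. The parameters are a number $q>1$ and an integer $N\ge1$.

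> **Procedure Sliding Window** $(q,N)$.
>
> **Step 0** Set $B_i=C(1)q^i$ for $i=0,1,2,\dots$.
>
> **Step 1** Let $\ell(i)$ be the largest $\ell\le L$ with $C(\ell)\le B_i$. Find $\ell(i)$ and $X_{\ell(i)}$ by binary search.
>
> **Step 2** In round $k$, let $i(k)$ be the least $i$ with $\ell(i)\ge k$, and set $x^k=\frac1N\sum_{i=i(k)}^{i(k)+N-1}X_{\ell(i)}$.

**Lemma 2.2.** *The weights of the mixtures in Step 2 are feasible for the mixing program with*
$$R=q\,\frac{q^N-1+\varphi}{N(q-1)} .$$

**Proof.** The weights $\lambda^k$ sum to 1 and are supported on indices $\ell\ge k$, so (4) holds.

Put $B=B_{i(k)}$. The minimality of $i(k)$ gives $B\le qC(k)$. Summing the budgets in the window gives
$$|C\lambda^k|\le \frac{B(q^N-1)}{N(q-1)}.$$
Each index enters the window at most once, and by round $k$ only indices below $i(k)+N$ have entered. The total increase through round $k$ is therefore at most $Bq^N/(N(q-1))$. Substituting these two bounds in the second form of (2) gives (5). □

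**Theorem 2.1.** *Every curve satisfies $R(C)\le\rho_\varphi$. Hence every project has a plan of ratio at most $\rho_\varphi$. For $0<\varepsilon\le1$, a plan of ratio at most $(1+\varepsilon)^2\rho_\varphi$ is obtained by solving*
$$O\Big(\big(1+\varepsilon^{-1}\log\tfrac{C(L)}{C(1)}\big)\log(L+1)\Big)$$
*deadline problems.*

**Proof.** Take $q=1+\varepsilon$, and let $N$ be the least integer for which $Q=q^N\ge\rho_\varphi$. Then $Q\le q\rho_\varphi$ and $N(q-1)\ge\ln Q$. By (3), the value in Lemma 2.2 is at most
$$q\,\frac{Q-1+\varphi}{\ln Q}\le qQ\le q^2\rho_\varphi .$$
Letting $\varepsilon\to0$ gives $R(C)\le\rho_\varphi$. The linear program attains its optimum, so Lemma 2.1 gives the plan.

A binary search is needed only while $B_i<C(L)$, since $\ell(i)=L$ afterwards. This gives the stated number of deadline problems. □

For linear costs and rational data, the running time is polynomial in the input size and $1/\varepsilon$, regardless of the number of breakpoints.

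Suppose now that crashing is allowed only in whole units, with integer durations and linear costs. By total unimodularity, each $X_\ell$ can be chosen to crash by integer amounts. Taking $N=1$ and $q=1+\sqrt\varphi$ in Lemma 2.2 gives the following.

**Corollary 2.1.** *For integer durations and linear costs, there is a plan that crashes only by whole units and has ratio at most $(1+\sqrt\varphi)^2$.*

## 3. The cube networks

The mixing program ignores the network. We now construct networks in which no plan does better than a mixture.

### 3.1. Construction

Let $[L]=\{1,\dots,L\}$, and fix a tree on $[L]$ with root $L$. For $\ell\neq L$, let $p(\ell)$ be the parent of $\ell$. Let $S_\ell$ consist of $\ell$ and its descendants. Let $\delta_i$ be the number of vertices on the tree path from $i$ to the root. Write $\mathbf e_i$ for the $i$th unit vector.

**Definition 2.** The *cube network* of the tree has node set $\{0,1\}^L$, with $s=(0,\dots,0)$ and $t=(1,\dots,1)$. It has the following classes of arcs.

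- $F_i$, for $i\in[L]$: the arcs $z\to z+\mathbf e_i$ with $z_i=0$. They are fixed, with duration $\delta_i-1$.
- $Z_L$: the arcs $z\to z+\mathbf e_L$ with $z_L=0$.
- $Z_\ell$, for $\ell\ne L$: the arcs $z\to z+\mathbf e_\ell-\mathbf e_{p(\ell)}$ with $z_\ell=0$ and $z_{p(\ell)}=1$.

The arcs of $Z_1,\dots,Z_L$ have normal duration 1 and minimum duration 0.

The function $h(z)=\sum_i\delta_iz_i$ increases by $\delta_i$ along an arc of $F_i$, and by 1 along an arc of any $Z_\ell$. The network is therefore acyclic. If an $s,t$-path $P$ has $n_F(P)$ fixed arcs, its length after crashing by $y$ is

$$h(t)-n_F(P)-\sum_{a\in P}y_a .\tag{6}$$

For $0\le j\le L-1$, let $\pi_j=j!\,(L-1-j)!/L!$. This is the probability that a uniformly random maximal chain of the cube uses a given edge between levels $j$ and $j+1$. An arc $a$ with tail $z$ is given the *weight*

$$w_a=\begin{cases}\pi_{|z|}&\text{if } a\in F_1\cup\dots\cup F_L\cup Z_L,\\ \pi_{|z|-1}+\pi_{|z|}&\text{if } a\in Z_\ell,\ \ell\ne L.\end{cases}$$

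Given positive numbers $C_1,\dots,C_L$, the *class costs*, an arc $a\in Z_\ell$ is crashed at the linear cost of $C_\ell w_a$ per unit.

**Example.** For $L=2$ the network is the Wheatstone bridge, together with two redundant dummy arcs. The path $00\to01\to10\to11$ has length 3. Its middle arc is $Z_1$ and its two outer arcs form $Z_2$. The fixed arcs $00\to10$ and $01\to11$ have duration 1.

Let $C_1=1$, $C_2=3$ and $\varphi=1$. The PD-algorithm crashes the middle arc in round 1. In round 2 it crashes both outer arcs and the middle arc is cut-backward. It pays 4, against $C(2)=3$. A better plan first crashes the middle arc by $3/5$ and each outer arc by $1/5$, and then completes the outer arcs. Its ratio is $6/5$ in both rounds.

### 3.2. A family of flows

The key property of the weights is that many different $s,t$-flows load each class in the same proportions.

**Lemma 3.1.** *Each class has total weight 1. For every $S\subseteq[L]$, the following is an $s,t$-flow of value 1:*
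$$f_a=\begin{cases}w_a& a\in F_i,\ i\notin S,\\ 0&a\in F_i,\ i\in S,\\ |S\cap S_\ell|\,w_a& a\in Z_\ell .\end{cases}$$

**Proof.** Each $F_i$, and also $Z_L$, has weight $\sum_{j=0}^{L-1}\binom{L-1}{j}\pi_j=1$. For $\ell\ne L$, Pascal's rule shows that the weight of $Z_\ell$ is
$$\sum_{j=1}^{L-1}\binom{L-2}{j-1}(\pi_{j-1}+\pi_j)=\sum_{j=0}^{L-1}\binom{L-1}{j}\pi_j=1 .$$

Fix a node $z$ with $|z|=j$, and set $\pi_{-1}=\pi_L=0$. The *excess* of a class is the weight of its arcs entering $z$ minus the weight of its arcs leaving $z$. The excess of $F_i$ is
$$D_i=z_i\pi_{j-1}-(1-z_i)\pi_j=z_i(\pi_{j-1}+\pi_j)-\pi_j .$$
The excess of $Z_L$ is $D_L$. For $\ell\ne L$, the excess of $Z_\ell$ is
$$(z_\ell-z_{p(\ell)})(\pi_{j-1}+\pi_j)=D_\ell-D_{p(\ell)} .$$

The indices $\ell$ with $i\in S_\ell$ form the tree path from $i$ to the root. The excesses of the corresponding classes $Z_\ell$ therefore telescope to $D_i$. It follows that the net inflow of $f$ at $z$ is
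$$\sum_{i\notin S}D_i+\sum_{i\in S}D_i=j\pi_{j-1}-(L-j)\pi_j .$$
This equals $-1$ for $j=0$, equals $1$ for $j=L$, and vanishes otherwise. □

For a spending vector $x$ with crash amounts $y$, let $\lambda_\ell(x)=\sum_{a\in Z_\ell}w_ay_a\in[0,1]$. If no money is wasted, the amount spent on $Z_\ell$ is $C_\ell\lambda_\ell(x)$.

**Lemma 3.2.** *In a cube network:*

(a) *For every $x$ and every $S\subseteq[L]$,*
$$r(x)\le L-|S|+\sum_\ell|S\cap S_\ell|\,\lambda_\ell(x).$$

(b) *For $J\subseteq[L]$, fully crashing the classes $Z_\ell$ with $\ell\in J$ gives a reduction of at least $\big|\bigcup_{\ell\in J}S_\ell\big|$.*

**Proof.** Since the network is acyclic, the flow of Lemma 3.1 is a convex combination of $s,t$-paths. The average of $n_F(P)+\sum_{a\in P}y_a$ over these paths is the right-hand side of (a).

Taking $S=[L]$ and $y=0$ shows that some path has no fixed arc. By (6), $T^0=h(t)$ and $\operatorname{slack}(P)=n_F(P)$. Part (a) follows, since a minimum is at most an average.

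For (b), let $U=\bigcup_{\ell\in J}S_\ell$. The count $\sum_{i\in U}z_i$ rises from $0$ at $s$ to $|U|$ at $t$, and it rises by at most 1 along any arc. It rises along an arc of $Z_\ell$ only if $\ell\in U$ and $\ell$ has no parent in $U$, and in that case $\ell\in J$. Every $s,t$-path thus has at least $|U|$ arcs that are fixed or fully crashed. □

In particular $T^0-T^{min}=L$. The lemma says that the network behaves like a fractional covering problem, in which $Z_\ell$ plays the role of the set $S_\ell$ and each covered element is worth one time unit.

**Observation 2.** If the class costs are rational, scale them so that all arc costs are integers. Replace each arc of cost $c$ by $c$ parallel copies of cost 1, and divide its weight equally among them. Lemmas 3.1 and 3.2 remain valid. The lower bounds proved below on cube networks therefore hold even when all crashable activities have the same cost.

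### 3.3. The worst project for a given curve

The *path cube* is the cube network of the tree with $p(\ell)=\ell+1$. Here $S_\ell=\{1,\dots,\ell\}$. With $S=\{\sigma+1,\dots,L\}$, Lemma 3.2(a) becomes

$$r(x)\le\sigma+\sum_{\ell>\sigma}(\ell-\sigma)\lambda_\ell(x).\tag{7}$$

**Theorem 3.1.** *For every curve $C$, the largest price of a project with curve $C$ is $R(C)$. It is attained by the path cube with class costs $C_\ell=C(\ell)$.*

**Proof.** By Lemma 2.1, no project with curve $C$ has price above $R(C)$.

We next check that the path cube has curve $C$. By Lemma 3.2(b), crashing $Z_k$ achieves a reduction of $k$ at cost $C(k)$. For the converse, write
$$C(\ell)=\sum_{\sigma=0}^{L-1}g_\sigma(\ell-\sigma)^+,$$
where $g_0=C(1)$ and $g_\sigma=C(\sigma+1)-2C(\sigma)+C(\sigma-1)\ge0$ for $\sigma\ge1$. If $r(x)\ge k$, then (7) gives

$$|x|\ge\sum_\ell C(\ell)\lambda_\ell(x)=\sum_\sigma g_\sigma\sum_\ell(\ell-\sigma)^+\lambda_\ell(x)\ge\sum_\sigma g_\sigma(k-\sigma)^+=C(k).\tag{8}$$

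Finally, consider a plan of ratio $R$. By Observation 1(ii) we may assume that it wastes no money. Set $\lambda^k=\lambda(x^k)$. Then (4) follows from (7). The vector $C\lambda^k$ is obtained from $x^k$ by summing over each class, so (5) follows from Observation 1(i). Hence $R\ge R(C)$. □

## 4. The lower bound

It remains to find curves for which $R(C)$ is close to $\rho_\varphi$. We let the cost grow slowly across a sequence of rapidly shrinking time intervals.

**Theorem 4.1.** *For every $\varphi\in(0,1]$, the supremum of the prices of all projects is $\rho_\varphi$. It is approached by projects with linear costs in which each activity can be crashed by at most one unit. In particular, the price of irrevocable crashing is $e$.*

**Proof.** By Theorems 2.1 and 3.1, it suffices to prove $\sup_CR(C)\ge\rho_\varphi$.

*The curve.* Fix a rational $q>1$ and integers $n>n_0\ge1$ and $M\ge\max\{2,1/(q-1)\}$. Define knots $0=k_0<k_1<\dots<k_n=L$ by $k_j-k_{j-1}=M^{n-j}$. Set $C(0)=0$ and $C(k_j)=q^j$ for $j\ge1$, and interpolate linearly. The ratio of the second slope to the first is $M(q-1)\ge1$, and each later ratio of consecutive slopes is $qM$. Thus $C$ is a curve. Let $(R,\lambda)$ be feasible for its mixing program.

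*Reduction to the knots.* Keep only the rounds $k_1,\dots,k_n$. Each index $\ell$ is a convex combination of two consecutive knots. Split the weight $\lambda^{k_j}_\ell$ between these knots in the same proportions, and discard any weight placed on $k_0$. Let $\mu^j_i$ be the resulting weight on knot $k_i$, and set $\mu^0=0$.

The functions $C(\ell)$ and $(\ell-k_{j-1})^+$ are linear between knots and vanish at $0$. Their weighted sums are therefore unchanged by the splitting. Constraint (4), with $k=k_j$ and $\sigma=k_{j-1}$, now reads
$$\sum_{i\ge j}(k_i-k_{j-1})\mu_i^j\ge M^{n-j}.$$
Since $k_i-k_{j-1}\le M^{n-j}\cdot M/(M-1)$, we obtain

$$\sum_{i\ge j}\mu^j_i\ge1-\frac1M\qquad(1\le j\le n).\tag{9}$$

Let $P_j$ be the payment through round $j$ of the sequence of vectors $(q^i\mu^j_i)_{i=1}^n$. The splitting maps $C\lambda^{k_j}$ to this vector by a nonnegative matrix with column sums 1. By Observation 1(i), (ii) and (5), $P_j\le Rq^j$. Hence

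$$\sum_{j=1}^nq^{-j}P_j\le nR .\tag{10}$$

*Decomposition into intervals.* For each $i$, split the superlevel sets of the sequence $\mu^1_i,\dots,\mu_i^n$ into maximal intervals. This gives a finite family of *items*. An item consists of an index $i$, an interval of rounds $[\alpha,\beta]$, and a weight $\theta>0$. Among the items of index $i$, those whose interval contains $j$ have total weight $\mu^j_i$, and those with $\alpha=j$ have total weight $(\mu^j_i-\mu_i^{j-1})^+$.

By the second form of (2), an item contributes $\theta q^i$ to $P_j$ for $\alpha\le j\le\beta$, and $\varphi\theta q^i$ for $j>\beta$.

For each item set $\gamma=\min\{\beta,i,n-n_0\}$ and $m=(\gamma-\alpha+1)^+$. Then $m$ counts the rounds $j\le n-n_0$ in which the item contributes to the left-hand side of (9). Summing (9) over these rounds gives

$$\sum_{\text{items}}\theta m\ge(n-n_0)\Big(1-\frac1M\Big).\tag{11}$$

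Let $\varphi'=\varphi(1-q^{-n_0})$. Since $i\ge\gamma$ and $n-\gamma\ge n_0$, an item with $m\ge1$ contributes to the left-hand side of (10) at least

$$\theta q^\gamma\Big(\sum_{j=\alpha}^\gamma q^{-j}+\varphi\sum_{j=\gamma+1}^nq^{-j}\Big)\ \ge\ \theta\,\frac{q^m-1+\varphi'}{q-1}\ \ge\ \theta m\,\rho_{\varphi'}\frac{\ln q}{q-1}.$$

The last step is the first inequality of (3), for $\varphi'$ and $Q=q^m$. The same final bound is trivial for $m=0$. Together with (10) and (11), it yields

$$R\ge\Big(1-\frac{n_0}n\Big)\Big(1-\frac1M\Big)\frac{\ln q}{q-1}\,\rho_{\varphi'} .$$

Take $n=n_0^2$, let $M$ and $n_0$ tend to infinity, and then let $q\to1$. Since $\rho_\varphi$ is continuous in $\varphi$, the right-hand side tends to $\rho_\varphi$. □

## 5. Comparing the best plan with the PD-algorithm and the greedy algorithm

The PD-algorithm assumes a full refund on cut-backward arcs, and the greedy algorithm never asks for one. We show that both have unbounded ratio for every $\varphi>0$.

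**Theorem 5.1.** *For a plan that is optimal in every round, such as that of the PD-algorithm, the supremum over all projects of $\operatorname{Pay}_k/C(k)$ is $1+\varphi(k-1)/2$.*

**Proof.** At most $C(j-1)$ is cancelled in round $j$, so
$$\operatorname{Pay}_k\le C(k)+\varphi\sum_{j<k}C(j).\tag{12}$$
Convexity gives $C(j)\le jC(k)/k$, which proves the upper bound.

For the lower bound, take the path cube with $L=k$ and $C(\ell)=\ell+\varepsilon\ell^2$. All the $g_\sigma$ are positive. An optimal solution for round $j$ gives equality throughout (8), so
$$\sum_\ell(\ell-\sigma)^+\lambda_\ell=(j-\sigma)^+\qquad(\sigma=0,\dots,L-1).$$
This triangular system has the unique solution $\lambda=\mathbf e_j$. The optimal solution therefore spends only on $Z_j$, and (12) holds with equality. Now let $\varepsilon\to0$. □

In round $j$, the greedy algorithm adds the cheapest extra spending that brings the reduction to $j$. For integer durations and linear costs, this is a minimum cut computation among the critical activities, with all capacity lower bounds equal to zero. Its payment does not depend on $\varphi$.

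**Theorem 5.2.** *For every $k$, the supremum over all projects of the greedy algorithm's cost after $k$ rounds, divided by $C(k)$, is $H_k$. The lower bound holds for linear costs and durations in $\{0,1\}$, however ties are broken.*

**Proof.** The upper bound is due to Luo et al. (2024), and we include a short proof. If $r(x)\ge j-1$ and $\theta=1/(k-j+1)$, then concavity gives
$$r(x+\theta X_k)\ge(1-\theta)r(x)+\theta\, r(x+X_k)\ge j .$$
Round $j$ thus costs at most $C(k)/(k-j+1)$.

For the lower bound we embed the standard bad example for greedy set cover (see Chvátal, 1979). Take the cube network with $L=k$ and $p(\ell)=k$ for all $\ell<k$. Then $S_\ell=\{\ell\}$ for $\ell<k$, and $S_k=[k]$. All durations are 0 or 1. For $0<\varepsilon<1$, let the class costs be
$$C_k=1,\qquad C_\ell=\frac{1-\varepsilon}{k-\ell+1}\quad(\ell<k).$$
By Lemma 3.2(b), $C(k)\le1$.

Suppose that before round $j$ the classes $Z_1,\dots,Z_{j-1}$ are fully crashed, and nothing else is crashed. By Lemma 3.2(a) with $S=\{j,\dots,k\}$, a reduction of $j$ requires
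$$\sum_{j\le\ell<k}\lambda_\ell+(k-j+1)\lambda_k\ge1 .$$

Let $j<k$. Raising the left-hand side by one unit costs $C_\ell$ through a class $\ell<k$, and $1/(k-j+1)$ through class $k$. The unique smallest of these rates is $C_j$. So the round costs at least $C_j$, with equality only if $\lambda_j=1$ and nothing else is bought. Since $\lambda_j=1$ means that $Z_j$ is fully crashed, Lemma 3.2(b) shows that this choice is feasible. It is therefore the greedy choice.

For $j=k$ the requirement is $\lambda_k\ge1$, which costs 1. The total is $1+(1-\varepsilon)(H_k-1)$, and we let $\varepsilon\to0$. □

The networks in Theorem 5.2 have $2^k$ nodes. With a smaller constant, the greedy algorithm loses a logarithmic factor already on networks of linear size.

**Theorem 5.3.** *For $k=2^\nu$ with $\nu\ge1$, and $0<\varepsilon<1$, there is a project with linear costs and $4k-3$ activities on which the greedy algorithm pays at least $\big(1+\frac{1-\varepsilon}2\log_2k\big)C(k)$.*

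**Proof.** Start with a chain of activities $a_1,b_1,a_2,\dots,b_{k-1},a_k$ from $s$ to $t$, each with minimum duration 0. Each $a_i$ has duration 1 and cost $1/k$ per unit. The *rank* of $b_i$ is the largest $g$ such that $2^g$ divides $i$. An activity of rank $g$ has duration $2^g$ and cost $c_g$ per unit, where
$$1/k>c_0>\dots>c_{\nu-1}>(1-\varepsilon)/k .$$

For each $1\le i<k$, add two fixed arcs. One goes from $s$ to the head of $b_i$, and is shorter by $i$ than the part of the chain it bypasses. The other goes from the tail of $b_i$ to $t$, and is shorter by $k-i$ than the part it bypasses.

The $s,t$-paths correspond to pairs $0\le i<i'\le k$. Path $(i,i')$ contains $a_{i+1},\dots,a_{i'}$ and $b_{i+1},\dots,b_{i'-1}$, and has slack $k-(i'-i)$. Crashing all the $a_i$ shows that $C(k)\le1$.

For integers $0\le g<\nu$ and $0\le v\le2^g$, define *state* $(g,v)$ as follows. The activities of rank above $g$ are fully crashed, those of rank $g$ are crashed by $v$, and nothing else is crashed. We claim that the reduction in this state is $k-2^{g+1}+v$.

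This value is the slack plus crashing of each *aligned* path $(i,i+2^{g+1})$, where $2^{g+1}$ divides $i$. Now consider any path $(i,i')$, with $m$ activities of rank above $g$ and $m'$ of rank $g$. The two kinds alternate along the chain, so $m'\le m+1$. Also $i'-i\le(m+m'+1)2^g$. The slack plus crashing of this path therefore exceeds the claimed value by at least
$$(m-m'+1)2^g+(m'-1)v .$$
This is nonnegative both for $m'\ge1$ and for $m'=0$, which proves the claim.

The aligned paths are thus critical, and they share no crashable activity. If $v<2^g$, the unique cheapest activity on each of them is its middle one, of rank $g$. Hence the greedy algorithm moves from state $(g,v)$ to state $(g,v+1)$. It starts in state $(\nu-1,0)$, and state $(g,2^g)$ coincides with $(g-1,0)$, so it proceeds to $(0,1)$.

Each rank costs $(k/2^{g+1})2^gc_g>(1-\varepsilon)/2$. In state $(0,1)$ the reduction is $k-1$ and all the paths $(i-1,i)$ are critical. The last round therefore costs 1. □

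## 6. Concluding remarks

With fractional crashing, the worst-case value of the refund on cut-backward arcs is now known exactly. Without the refund, an algorithm that stays optimal can pay $(k+1)/2$ times the optimum, and the greedy algorithm can pay $H_k$ times the optimum. The best plan pays at most $e$ times the optimum, and this constant cannot be improved. By Theorem 3.1, the best guarantee that can be deduced from a project's curve alone is the value of the mixing program.

We have not determined the exact constant when crashing is restricted to whole units. For integer durations and linear costs, Theorem 4.1 and Corollary 2.1 place it between $\rho_\varphi$ and $(1+\sqrt\varphi)^2$. For irrevocable crashing it thus lies between $e$ and $4$.
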